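# Removing δ from Linear-Test Laplace Algorithms with Non-Injective Alignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure differential privacy constrains outputs of arbitrarily small probability. This is why testers can miss violations, and why verifiers such as ShadowDP must align every execution. We show that rare outputs hide almost nothing in algorithms that, like Report Noisy Max and Boolean Sparse Vector, add Laplace noise once to each query and compute their output deterministically from the signs of homogeneous linear tests.

Let the noise scale be $b\ge1$, let $K=\lceil\epsilon b\rceil$, and let $Q$ measure the number of queries, the number of tests and the size of their integer coefficients. If such an algorithm is $(\epsilon,\delta)$-private with $\delta\le(Qb)^{-CK^2}$, then the *unmodified* algorithm is purely $(2\epsilon+2\delta^{1/16})$-private. The exponent $K^2$ is optimal. When all tests are comparisons, exponent $K$ suffices, and we obtain a converse to advanced composition: $k/b^2$-concentrated privacy, for $k\ge1$, implies pure $O(k\log(nb)/b)$-privacy on $n$ queries. The proofs use randomness alignments that need not be injective. We show that these exist for every private algorithm in the class and change only a few samples.

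## 1 Introduction

Published privacy proofs are often wrong [13], and two kinds of tools have been built in response. Verifiers such as LightDP [18] and ShadowDP [17] look for a *randomness alignment*, an injective change of noise that preserves the output. Testers [5, 8] run the program and look for an event whose probability changes too much.

Each approach has an apparent blind spot. A private program might have no alignment. A non-private program might fail only on outputs too rare to sample, a difficulty that motivated CheckDP [16] and that is unavoidable for arbitrary black boxes [10].

We study both questions for *linear-test algorithms*. These add one Laplace sample of scale $b$ to each of $n$ queries of sensitivity 1. They return an arbitrary deterministic function of the signs of $N$ homogeneous linear forms in the noisy values, with integer coefficients bounded by $B$. Memory and control flow are unrestricted, and branches may be hidden from the output. Hidden branches are the feature of Report Noisy Max for which Wang et al. [17] introduced shadow execution.

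Write $Q=2nNB$ and $K=\lceil\epsilon b\rceil$. The parameter $K$ is the claimed privacy cost in units of one Laplace query. For Report Noisy Max, $K=2$ for every $n$. Our results are as follows; items 2–4 assume $b\ge 1$.

1. **Non-injective alignments are complete.** Every $\epsilon$-private linear-test algorithm has one of cost $\epsilon$ that changes at most $\epsilon b$ samples. Such alignments are sound up to an additive logarithmic term (Theorem 1).
2. **A small δ can be removed.** For $\gamma\in(0,1]$, an $(\epsilon,\delta)$ guarantee with $\delta\le(Qb/\gamma)^{-CK^2/\gamma}$ implies pure $(\epsilon+\delta^{\gamma/16})$-privacy at noise scale $(1+\gamma)b$. At the original scale we lose a factor of 2. For comparisons, $K$ replaces $K^2$. This is our main result (Theorem 3).
3. **Advanced composition has a converse.** A comparison algorithm with the concentrated privacy of $k$ Laplace queries has the pure privacy of $O(k\log(nb))$ Laplace queries (Theorem 4).
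4. **Violations can be sampled.** For fixed $K$ and $\gamma$, a violation that survives a $(1+\gamma)$-fold increase in noise, with a small margin, has a witness of inverse polynomial probability (Corollary 5).
5. **The exponent $K^2$ is optimal** for linear tests. For comparisons, our bounds on $\log(1/\delta)$ and on pure privacy are optimal up to the logarithmic factor (Section 6).

## 2 Preliminaries and Illustrating Example

### 2.1 Differential Privacy

Inputs $x,x'\in\mathbb R^n$ are *adjacent* if $\|x-x'\|_\infty\le1$. An algorithm $M$ is *$(\epsilon,\delta)$-private* if
$$\Pr[M(x)\in E]\le e^\epsilon\Pr[M(x')\in E]+\delta$$
for all adjacent inputs and all events $E$. It is *$\epsilon$-private*, or purely private, when $\delta=0$.

It is *$\rho$-zCDP* if, for every $\alpha>1$, the Rényi divergence of order $\alpha$ between its outputs on adjacent inputs is at most $\alpha\rho$. We use three facts of Bun and Steinke [6]:

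- $\epsilon$-privacy implies $\epsilon^2/2$-zCDP.
- zCDP parameters add under composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-privacy for every $\delta\in(0,1)$.

The distribution $\mathrm{Lap}(b)$ has density $e^{-|t|/b}/2b$.

### 2.2 Randomness Alignment

An alignment sends noise $\eta$ for input $x$ to noise $\eta+h$ for input $x'$, keeping the output fixed. If $\|h\|_1\le s$, the noise density changes by a factor of at most $e^{s/b}$. This bounds the privacy loss by $s/b$, provided the map is injective and preserves volume [9, 18]. For Report Noisy Max, adding 2 to the winner's noise is such a map.

Without injectivity the argument fails, since a large set of noise vectors could be sent into a tiny one.

### 2.3 The All-Wins Algorithm

All-Wins adds $\mathrm{Lap}(b)$ noise to $2m$ queries, obtaining $z$. It returns true iff $z_{2i}>z_{2i-1}$ for every $i$. Its pure privacy cost is at least $2m/b$ (Section 6.2). Nevertheless, for $b\ge4$ and $r\ge1$, it is $(8r/b,e^{-r})$-private for every $m$.

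To see this, let $p_i$ be the probability that comparison $i$ fails, and let $P=\prod_i(1-p_i)$. Along the segment between adjacent inputs, $\ln p_i$ and $\ln(1-p_i)$ have derivatives of absolute value at most $2/b$. Hence
$$|(\ln P)'|\le\frac2b\sum_i\min\Big(1,\frac{p_i}{1-p_i}\Big)\le\frac4b\sum_ip_i\le\frac4b\ln\frac1P .$$
If $P\ge e^{-r}$ initially, the loss on true is therefore at most $(e^{4/b}-1)r\le8r/b$. The loss on false is at most $2/b$, because
$$|P'|\le\frac2b\sum_ip_i\prod_{j\ne i}(1-p_j)\le\frac2b(1-P).$$

Thus an arbitrarily large violation can hide below probability $e^{-\Omega(K)}$. We ask how much deeper it can hide.

### 2.4 Approach Overview

We call an alignment that need not be injective a *repair*. The proof has three parts.

**Cheap repairs are sparse.** Few noise vectors can be reached from a given one by changing few coordinates. Counting can therefore replace injectivity. It also shows that every output has noticeable probability on inputs near those that produce it.

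**Approximate privacy gives cheap repairs.** This looks circular: approximate privacy only constrains noticeable outputs, and we need repairs to know that outputs are noticeable. We break the circle by induction on the number of tests.

**Rare outputs are averages of noticeable ones.** We split the noise into two independent parts and treat one as part of the input. Most of the probability of a rare output comes from executions in which that part has already made the output noticeable. The approximate guarantee applies to those executions.

## 3 Linear-Test Algorithms: Syntax and Semantics

### 3.1 Syntax

A *test* is a nonzero linear form on $\mathbb R^n$ with integer coefficients of absolute value at most $B$. Fix $N\ge1$ tests. Their zero sets cut $\mathbb R^n$ into open convex cones, called *cells*. A program $f$ assigns an output to each cell.

It is a *comparison program* if every test has the form $z_i-z_j$; in that case $N\le n^2$. Set
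$$Q=2nNB,\qquad \kappa=\begin{cases}1&\text{for comparison programs,}\\2&\text{otherwise.}\end{cases}$$
All constants hidden in $O(\cdot)$ are absolute.

### 3.2 Semantics

The algorithm $M_b$ returns $f(x+\eta)$, where the $\eta_i$ are independent $\mathrm{Lap}(b)$ samples. Let $\epsilon^*(b)$ be the least $\epsilon$ for which $M_b$ is $\epsilon$-private. Section 6.1 treats unequal noise scales and public thresholds.

A *region* is a nonempty union of closures of cells. The region of an output is the union of the closures of the cells that produce it. For a region $Z$, define
$$P_y(Z)=\Pr_{\eta\sim\mathrm{Lap}(1)^n}[y+\eta\in Z],\qquad d_Z(y)=\min_{z\in Z}\|y-z\|_1 .$$
Regions are cones. So $M_b(x)$ produces the output with region $Z$ with probability $P_{x/b}(Z)$, and $d_Z(ty)=t\,d_Z(y)$ for $t\ge0$.

## 4 Repairs

**Definition 1.** The *repair cost* $R(Z)$ is the least $s$ such that
$$d_Z(z+\Delta)\le s\|\Delta\|_\infty\qquad\text{for all } z\in Z,\ \Delta\in\mathbb R^n .$$
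We write $R(f)$ for the largest repair cost of an output region of $f$.

This is the alignment condition of Section 2.2, with injectivity dropped and ties resolved favorably. Always $R(Z)\le n$. If $z\in Z$ is nearest to $y$, then $d_Z(y+\Delta)\le\|y-z\|_1+d_Z(z+\Delta)$. Hence $R(Z)$ is also the Lipschitz constant of $d_Z$ for the $\ell_\infty$ norm.

### 4.1 Sparsity and Tails

**Lemma 1 (Sparsity).** A nearest point of $Z$ to $y$ differs from $y$ in at most $R(Z)$ coordinates.

*Proof.* Suppose it differs in $j$ coordinates. Move each of these coordinates of $y$ toward it by a small amount $t$. Then $d_Z$ drops by at least $jt$, and by at most $R(Z)t$. ∎

**Lemma 2 (Tails).** Let $R(Z)\le s$, $\lambda\in(0,1)$ and $\theta=\ln(n/(1-\lambda))$. Then
$$P_y(Z)\le\exp\big(1-\lambda(d_Z(y)-s\theta)\big).$$

*Proof.* Let $\eta^\circ$ be $\eta$ with each coordinate clipped to $[-\theta,\theta]$. If $y+\eta\in Z$, then
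$$d_Z(y)\le s\theta+d_Z(y+\eta^\circ)\le s\theta+\sum_i(|\eta_i|-\theta)_+ .$$
Also $\mathbb E\,e^{\lambda(|\eta_i|-\theta)_+}=1+e^{-\theta}\lambda/(1-\lambda)\le1+1/n$. Markov's inequality gives the claim. ∎

### 4.2 Lower Bounds on Probability

A single cell can have exponentially small probability. A region with cheap repairs cannot, as long as the input is near it.

**Lemma 3 (Volume).** Let $s\ge1$ be an integer with $R(Z)\le s$. If $y$ is within $\ell_\infty$ distance 1 of $Z$, then $P_y(Z)\ge Q^{-O(s^\kappa)}$.

*Proof.* We may assume $s\le n$. Put $z=y+\eta$. With probability at least $3/4$ we have $\|\eta\|_\infty\le\ln4n$. In that case Lemma 1 gives a set $I$ of $s$ coordinates and a vector $h$ supported on $I$ such that
$$z+h\in Z,\qquad\|h\|_1\le s(1+\ln4n).$$
The point $z+h$ lies in the closure of a cell $\{u:Au>0\}$ of $Z$, where the rows of $A$ are the tests with suitable signs. Let $A_I$ consist of the columns in $I$. For a slack $\sigma>0$ chosen below, we seek $w\in[-1,1]^I$ with
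$$A(z+h)+A_Iw\ge\sigma\mathbf 1.\tag{1}$$

If there is none, Farkas' lemma [15] gives $\mu,\mu^+,\mu^-\ge0$ with $A_I^\top\mu=\mu^+-\mu^-$ and
$$\sigma\|\mu\|_1>\mu^\top A(z+h)+\|\mu^+\|_1+\|\mu^-\|_1.\tag{2}$$
We may take $(\mu,\mu^+,\mu^-)$ to be the smallest integer vector on an extreme ray of the cone of multipliers. It has at most $s+1$ nonzero entries. By Cramer's rule, each is at most $H=(sB)^s$.

All terms on the right of (2) are nonnegative. If $\mu^+$ or $\mu^-$ is nonzero, the right side is at least 1. Otherwise $\mu^\top A$ is an integer linear form with no coefficient in $I$. It is nonzero because it is positive on the cell, and the right side of (2) equals $|\mu^\top Az|$.

Such a form is determined by $I$ and at most $s+1$ signed tests. So at most $F=n^s(2N+1)^{s+1}$ forms can arise, over all choices of $I$ and of the cell. A nonzero integer form has absolute value below $g$ at $z$ with probability at most $g$, since each coordinate of $z$ has density at most $1/2$. Set
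$$g=\frac1{4F},\qquad\sigma=\frac g{(s+1)H}.$$
With probability at least $1/2$, both $\|\eta\|_\infty\le\ln 4n$ and all these forms have absolute value at least $g$ at $z$. Then (2) is impossible, so (1) has a solution $w$.

Keep the coordinates of $z$ outside $I$ fixed. The cube in $\mathbb R^I$ with center $z_I+h_I+w$ and half-side $\sigma/(sB)$ then lies in $Z$. Its points are within $\ell_1$ distance $2s\ln4n+3s$ of $y_I$. Consequently,
$$\Pr[z\in Z\mid z_{[n]\setminus I}]\ge v:=\big(\sigma/(sB)\big)^se^{-3s}(4n)^{-2s}.$$
With probability at least $1/2$, this holds for some $I$. Summing over $I$ and taking expectations gives $\binom nsP_y(Z)\ge v/2$. Since $\sigma\ge Q^{-O(s)}$, this proves the case $\kappa=2$.

For comparisons the constraint matrix is totally unimodular, so we may take $H=1$. View the rows of $A_I$ as directed edges, with all coordinates outside $I$ merged into one vertex. An extreme ray with $\mu^\pm=0$ is a directed cycle in this graph. Its form $\mu^\top A$, being nonzero, telescopes to a single difference $z_i-z_j$. We may therefore take $F=n^2$, which gives $\sigma\ge Q^{-O(1)}$. ∎

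**Lemma 4 (Low rank).** If the tests span a space of dimension $r$, every region satisfies $P_0(Z)\ge Q^{-O(r^\kappa)}$.

*Proof.* Comparisons of rank $r$ involve at most $2r$ coordinates. A cell contains some ordering of them, which has probability at least $n^{-2r}$.

In general, take a cell $\{u:Au>0\}$ of $Z$ and a set $I$ of $r$ linearly independent columns of $A$. The polyhedron $\{v:A_Iv\ge\mathbf1\}$ is nonempty and has a vertex $v$. By Cramer's rule, $\|v\|_1\le1/\tau$, where $\tau=1/(r(rB)^r)$. Extend $v$ by zeros, and let $U=\{u:\|Au\|_\infty<\tau\}$. Then $\tau v+U\subseteq Z$, so
$$P_0(Z)\ge e^{-1}\Pr[\eta\in U].$$

With probability at least $1/2$ we have $\|\eta\|_\infty\le\ln2n$, and then $\eta\in TU$ for $T=2nB\ln(2n)/\tau$. The set $U$ is the open unit ball of a seminorm of rank $r$, so $(1+2T)^r$ translates of $U$ cover $TU$.

Anderson's inequality [2] states that, under a symmetric log-concave density, no translate of a symmetric convex set has more mass than the set itself. Thus $\Pr[\eta\in U]\ge\frac12(1+2T)^{-r}$, and $T\le Q^{O(r)}$. ∎

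### 4.3 Counting in Place of Injectivity

Fix $\gamma\in(0,1]$ and put $\beta=1+\gamma$. Let $W$ have independent coordinates, each equal to 0 with probability $\beta^{-2}$ and drawn from $\mathrm{Lap}(\beta)$ otherwise. Adding independent $\mathrm{Lap}(1)$ noise to $W_i$ gives $\mathrm{Lap}(\beta)$. This known decomposition, used for privacy in [12], follows from the identity of characteristic functions
$$\frac{1+t^2}{1+\beta^2t^2}=\beta^{-2}+\frac{1-\beta^{-2}}{1+\beta^2t^2}.$$
So the probability of $Z$ under noise of scale $\beta$ is
$$\tilde P_y(Z)=\mathbb E\,P_{y+W}(Z).$$

**Lemma 5 (Counting).** Let $s\in\{1,\dots,n\}$ satisfy $R(Z)\le s$. For $\lambda\ge1/\beta+\gamma/4$, $\tau\ge0$ and every $y$,
$$\mathbb E\,e^{-\lambda(d_Z(y+W)-\tau)_+}\le(Q/\gamma)^{O(s^\kappa)}(1+\tau)^se^{\tau/\beta}\,\tilde P_y(Z).$$

*Proof.* Let $m(j)=\Pr[\lfloor W_1\rfloor=j]$. Since $1-\beta^{-2}\ge\gamma/2$,
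$$\frac{\gamma}{8e}\,e^{-|j|/\beta}\le m(j)\le e\cdot e^{-|j|/\beta}.\tag{3}$$
Let $G$ be the set of $w$ such that $y+w$ is within $\ell_\infty$ distance 1 of $Z$. Lemma 3 gives
$$\Pr[W\in G]\le Q^{O(s^\kappa)}\tilde P_y(Z).$$

Partition $\mathbb R^n$ into the boxes $J+[0,1)^n$, $J\in\mathbb Z^n$, and fix $t\ge0$. In each box that contains a point $w$ with $d_Z(y+w)\le t$, choose such a point and a nearest point $y+w+h\in Z$. Send the box to the box containing $w+h$, which lies in $G$.

By Lemma 1, the two box indices differ in at most $s$ coordinates. They differ by at most $t+1$ in each coordinate, and by at most $t+s$ in total. So each box has at most $(n(2t+3))^s$ preimages. By (3), each preimage has at most $(8e^2/\gamma)^se^{(t+s)/\beta}$ times its mass. Therefore
$$\Pr[d_Z(y+W)\le t]\le(Q/\gamma)^{O(s^\kappa)}(1+t)^se^{t/\beta}\,\tilde P_y(Z).$$

The expectation in the lemma is at most $\sum_{j\ge0}e^{-\lambda j}\Pr[d_Z(y+W)\le\tau+j+1]$. Substitute the last bound, and use $\tau+j+2\le(1+\tau)(j+2)$ together with
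$$\sum_{j\ge0}(j+2)^se^{-\gamma j/4}\le(O(s)/\gamma)^{s+1}.\qquad∎$$

## 5 Soundness and Completeness

### 5.1 Pure Privacy

**Theorem 1 (Characterization).** Let $f$ be a nonconstant program, $R=R(f)$ and $s=\lceil R\rceil$. For every $b>0$,
$$\frac Rb\le\epsilon^*(b)\le\frac Rb+O\big(s^\kappa\ln Q+s\ln(1+R/b)\big).$$

*Proof.* Suppose $M_b$ is $\epsilon$-private. Let $z$ lie in the closure of a cell $Y$ of an output region $Z$, and let $\|\Delta\|_\infty\le1$. Since $tz+Y\subseteq Y$, we have $P_{tz}(Z)\ge P_0(\overline Y)>0$ for all $t\ge0$. When $bt$ is an integer, $bt$ applications of privacy give
$$e^{-\epsilon bt}P_0(\overline Y)\le P_{t(z+\Delta)}(Z)\le\Pr\big[\|\eta\|_1\ge t\,d_Z(z+\Delta)\big]=e^{-t\,d_Z(z+\Delta)+o(t)} .$$
Letting $t\to\infty$ shows $d_Z(z+\Delta)\le\epsilon b$. By homogeneity, $R\le\epsilon b$.

For the upper bound take $\gamma=1$, so that the output probabilities of $M_b(x)$ are $\tilde P_{2x/b}(Z)$. Let $\|y-y'\|_\infty\le2/b$ and $\tau=2R/b$. Then $d_Z(y+W)\ge(d_Z(y'+W)-\tau)_+$. Lemmas 2 and 5 with $\lambda=3/4$ give
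$$\tilde P_y(Z)\le e(4n)^s\,\mathbb E\,e^{-\frac34(d_Z(y'+W)-\tau)_+}\le Q^{O(s^\kappa)}(1+\tau)^se^{R/b}\,\tilde P_{y'}(Z).\qquad∎$$

In particular, $b\,\epsilon^*(b)\to R$ as $b\to0$. The additive term is too large to certify a small $\epsilon$ on its own. In Section 5.3 it is absorbed by a power of $\delta$.

### 5.2 Approximate Privacy

If $M_b$ is $(\epsilon,\delta)$-private, each output region satisfies
$$P_y(Z)\le e^\epsilon P_{y'}(Z)+\delta\qquad\text{whenever }\|y-y'\|_\infty\le1/b.\tag{4}$$
The limit argument of Theorem 1 is no longer available, because (4) says nothing about probabilities below $\delta$.

**Theorem 2 (Completeness).** There is an absolute constant $C_0$ with the following property. Let $b\ge1$, and let $K\ge\max(1,\epsilon b)$ be an integer. Every region that satisfies (4) with $\delta\le(Qb)^{-C_0K^\kappa}$ has $R(Z)\le8K$.

*Proof.* Put $k=8K$. We use induction on the number of tests, keeping $Q$ and $\kappa$ fixed. With no tests, $Z=\mathbb R^n$ and $R(Z)=0$. For a region $Y$, define
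$$c(Y)=\max_{\|\Delta\|_\infty\le1}d_Y(\Delta),$$
so that $c(Y)\le R(Y)$.

*Step 1: tangent cones.* Near a point $z\in Z$, the set $Z$ coincides with $z+Z_z$, where $Z_z$ is a region for the tests that vanish at $z$. For fixed $u$ and all large $T$, we have $Tz+u\in Z$ iff $u\in Z_z$. Hence $P_y(Z_z)=\lim_{T\to\infty}P_{Tz+y}(Z)$, and $Z_z$ satisfies (4).

Let $L$ be the subspace on which all tests vanish. Then $L\subseteq Z$, and $Z_z=Z$ for $z\in L$. For $z\in Z\setminus L$, the induction hypothesis gives $c(Z_z)\le k$.

Suppose $z\in Z$ is nearest to $y$. Given $\Delta$, choose $h$ with $\Delta+h\in Z_z$ and $\|h\|_1\le c(Z_z)\|\Delta\|_\infty$. For small $t>0$ we have $z+t(\Delta+h)\in Z$, so
$$d_Z(y+t\Delta)\le d_Z(y)+t\,c(Z_z)\|\Delta\|_\infty .$$
Integrating this bound on the upper right derivative along segments gives
$$R(Z)\le\max(k,c(Z)).\tag{5}$$

Let $\nu(y)$ be the $\ell_1$ distance from $y$ to $L$. It is a seminorm, and $d_Z\le\nu$. Where $d_Z<\nu$, nearest points lie outside $L$. We therefore also have:

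> **(S)** Along any segment, $d_Z$ grows at rate at most $k$ per unit of $\ell_\infty$ length, until the first point at which $d_Z=\nu$.

*Step 2: if the tests have rank at least $6k+2$, then $c(Z)\le6k$.* Fix $\Delta$ with $\|\Delta\|_\infty\le1$, and a point $u\in Z\setminus L$. The space $V$ of vectors orthogonal to $L$, $u$ and $\Delta$ has dimension at least $6k$. A vertex $\varphi$ of the polytope $V\cap[-1,1]^n$ has at least $6k$ coordinates equal to $\pm1$. Let $w=\operatorname{sign}(\varphi)$. Then $\varphi\cdot w\ge6k$, and $\nu(y)\ge|\varphi\cdot y|$ for all $y$.

First follow the ray $u+tw$. At $t=0$ we have $d_Z=0<\nu$. At a first $t>0$ with $d_Z=\nu$, (S) would give $d_Z\le kt$, whereas $\nu\ge6kt$. So there is no such $t$, and $d_Z(u+tw)\le kt$ for all $t$. Dividing by $t$ and letting $t\to\infty$ gives $d_Z(w)\le k$.

Next follow the segment from $w$ to $\Delta$, whose $\ell_\infty$ length is at most 2. If $d_Z<\nu$ throughout, (S) gives $d_Z(\Delta)\le3k$ and we are done. Otherwise, let $y=aw+(1-a)\Delta$ be the first point with $d_Z=\nu$. Then
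$$6ka\le\nu(y)=d_Z(y)\le3k .$$
So $a\le1/2$, and dividing by $1-a$ gives $\nu(\Delta+a_1w)\le6k$ for some $a_1\ge0$.

The same argument with $-w$ gives either $d_Z(\Delta)\le3k$ or $\nu(\Delta-a_2w)\le6k$ for some $a_2\ge0$. In the latter case, convexity of $\nu$ yields $d_Z(\Delta)\le\nu(\Delta)\le6k$.

*Step 3: the region is noticeable.* If the rank is at least $6k+2$, apply Lemma 3 with $s=6k$, using Step 2 and (5). Otherwise apply Lemma 4. In both cases,
$$P_0(Z)\ge1/\Lambda,\qquad\Lambda=Q^{O(K^\kappa)} .$$

*Step 4: privacy restores the bound $k$.* Suppose $c=c(Z)>k$. By (5), $R(Z)\le c$. Choose $\Delta$ with $\|\Delta\|_\infty\le1$ and $d_Z(\Delta)=c$. For $t\ge2\ln2n$, Lemma 2 with $\lambda=1/2$ gives
$$P_{t\Delta}(Z)\le e^{1-ct/4}\le e^{1-2Kt}.$$
Let $t_0=2\ln2n+\ln(6\Lambda)/K$. Choose $t\in[t_0,t_0+1]$ with $bt$ an integer, and apply (4) $bt$ times:
$$\frac1\Lambda\le P_0(Z)\le e^{Kt}\big(P_{t\Delta}(Z)+bt\delta\big)\le\frac e{6\Lambda}+bte^{Kt}\delta .$$
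Since $te^{Kt}\le Q^{O(K^\kappa)}$, the last term is at most $1/(2\Lambda)$ when $C_0$ is large enough. This is a contradiction. Hence $c(Z)\le k$, and (5) completes the induction. ∎

### 5.3 Removing δ

We can now prove the main theorem.

**Theorem 3 (Privacy).** There is an absolute constant $C\ge2$ with the following property. Let $b\ge1$ and $\gamma\in(0,1]$, and let $K\ge\max(1,\epsilon b)$ be an integer. Suppose a linear-test algorithm $M_b$ is $(\epsilon,\delta)$-private, or merely satisfies (4) for each output, with
$$\delta\le(Qb/\gamma)^{-CK^\kappa/\gamma}.$$
Then $M_{(1+\gamma)b}$ is $(\epsilon+\delta^{\gamma/16})$-private. When $\gamma=1$, the algorithm $M_b$ itself is $(2\epsilon+2\delta^{1/16})$-private.

*Proof.* Fix an output region $Z$ and omit it from the notation. By Theorem 2, $R(Z)\le s:=\min(8K,n)$.

Let $\lambda=1-\gamma/8$. Lemma 2 gives
$$P_y^{\lambda}\le e(8n/\gamma)^se^{-\lambda^2d_Z(y)} .$$
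Moreover $\lambda^2\ge1-\gamma/4\ge1/\beta+\gamma/4$. Lemma 5 with $\tau=0$ therefore yields, for every $y$,
$$\mathbb E\,P_{y+W}^{\,1-\gamma/8}\le\Lambda\,\tilde P_y,\qquad\Lambda=(Q/\gamma)^{O(K^\kappa)}.\tag{6}$$
The factor $\Lambda$ does not depend on how small $\tilde P_y$ is.

Let $\|\Delta\|_\infty\le1/b$. By (4), for every $u$,
$$P_u-e^\epsilon P_{u+\Delta}\le\min(\delta,P_u)\le\delta^{\gamma/8}P_u^{\,1-\gamma/8}.$$
Put $u=y+W$, take expectations and use (6):
$$(1-\Lambda\delta^{\gamma/8})\,\tilde P_y\le e^\epsilon\tilde P_{y+\Delta}.\tag{7}$$
For large enough $C$ we have $\Lambda\delta^{\gamma/16}\le1/2$. Then $-\ln(1-\Lambda\delta^{\gamma/8})\le\delta^{\gamma/16}$, which proves the first claim.

For the second, $M_b(x)$ has the same distribution as $M_{2b}(2x)$. If $x,x'$ are adjacent, then $2x$ and $2x'$ are both adjacent to $x+x'$. ∎

### 5.4 Concentrated Privacy and Testing

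**Theorem 4 (Converse to advanced composition).** If a comparison algorithm $M_b$ with $b\ge1$ is $\rho$-zCDP, then
$$\epsilon^*(b)=O\!\left(\frac{(1+\rho b^2)\ln(nb)}b\right).$$

*Proof.* Let $A=1+\rho b^2$ and $\ell=\ln(Qb)\ge1$. Choose $\delta$ with $\ln(1/\delta)=9C^2A\ell^2$. Then $M_b$ is $(\epsilon,\delta)$-private with $\epsilon b\le\rho b+6CA\ell$, so we may take $K\le7CA\ell$.

Since $CK\ell\le\ln(1/\delta)$, Theorem 3 applies with $\gamma=\kappa=1$. It gives
$$\epsilon^*(b)\le2K/b+2\delta^{1/16}\le(14CA\ell+2)/b .$$
Finally, $Q\le2n^3$. ∎

**Corollary 5 (Testing).** Let $b,\gamma,K$ be as in Theorem 3, and let $\delta=(Qb/\gamma)^{-CK^\kappa/\gamma}$. If $M_{(1+\gamma)b}$ is not $(\epsilon+\delta^{\gamma/16})$-private, there are adjacent inputs $x,x'$ and a single output $o$ with
$$\Pr[M_b(x)=o]>e^\epsilon\Pr[M_b(x')=o]+\delta .$$
Given $x,x',o$, this violation is detected with probability $0.99$ from $O(e^{2\epsilon}\delta^{-2})$ runs.

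*Proof.* The first claim is the contrapositive of Theorem 3. For the second, estimate both probabilities to within $e^{-\epsilon}\delta/4$, using Hoeffding's inequality. ∎

For fixed $K$ and $\gamma$, the number of runs is polynomial in $Qb$.

## 6 Case Studies

### 6.1 Sparse Vector

Sparse Vector has a public threshold and two noise scales. More generally, suppose coordinate $i$ has scale $b/c_i$ for a positive integer $c_i$. Suppose also that $p$ inputs are public, meaning that they are arbitrary but equal in adjacent inputs.

Multiply coordinate $i$ by $c_i$. All scales become $b$, the bound $B$ grows by a factor of at most $\operatorname{lcm}(c_i)$, and every private coordinate has sensitivity at least 1. Shifting the public coordinates by at most 1 costs at most $p/b$. So (4) holds with $\epsilon+p/b$, and Theorem 2 applies with $K+p$.

The derivation of (7) treats each shift $\Delta$ separately. It therefore applies to the original adjacency relation with the original $\epsilon$. Thus Theorem 3 holds in this setting, with $(K+p)^2$ in place of $K^\kappa$. This covers the Boolean Sparse Vector algorithm of [17], and its variants with any cutoff or stopping rule based on the comparisons.

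### 6.2 Lower Bounds for Comparisons

In All-Wins, let $\Delta$ be $-1$ on even coordinates and $+1$ on odd ones. Its distance from the region of true is $2m$. By Theorem 1, the pure cost is at least $2m/b$. Together with Section 2.3, this shows that Theorem 3 needs $\ln(1/\delta)=\Omega(K)$ even for comparisons.

Now publish all $m$ comparison results. Each is $2/b$-private, so the algorithm is $\rho$-zCDP with $\rho=2m/b^2$. Its pure cost is at least $2m/b=\rho b$. Theorem 4 is therefore optimal up to its logarithm.

### 6.3 The Exponent $K^2$ Is Necessary

**Theorem 6.** For integers $r\ge1$ and $m\ge2$, there is a program with $n=r+m$, $N=2r$ and $B=m^2$ such that, for every $b\ge1$, the algorithm $M_b$ is $\big((2r+1)/b,\,(m/2)^{-r^2}\big)$-private, but $\epsilon^*(b)\ge m/b$.

For fixed $r,b$ and large $m$, this has $K=2r+1$ and $\delta=(Qb)^{-\Omega(K^2)}$, while the pure cost is unbounded.

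*Proof.* Let $S=z_{r+1}+\dots+z_n$. The program returns true iff
$$B|z_i|<|z_{i+1}|\quad(1\le i<r),\qquad B|z_r|<S .$$
Its tests are $Bz_i\pm z_{i+1}$ and $Bz_r\pm S$. The region of true lies in $\{S\ge0\}$, so its distance from $-\mathbf 1$ is at least $m$. Theorem 1 gives $\epsilon^*(b)\ge m/b$.

Changing the first $r$ inputs costs at most $r/b$. It remains to change the other inputs with the first $r$ fixed. Using the same noise, this moves $S/B$ by at most $1/m$. Let $G(u)$ be the probability that $|z_r|<u$ and $B|z_i|<|z_{i+1}|$ for all $i<r$. Since $G$ is nondecreasing, it suffices to compare $u$ with $u'=u-1/m$.

*Output true, $u'\ge b/m$.* Multiplication of $(z_1,\dots,z_r)$ by $u'/u$ maps the event for $u$ onto the event for $u'$. It shrinks volume by a factor of at most $(1+1/b)^r$. It moves points by at most $2/m\le1$ in $\ell_1$, because $\sum_{i\le r}|z_i|\le2u$ on the event. Hence $G(u)\le e^{(r+1)/b}G(u')$.

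*Output true, $u'<b/m$.* Now $u<2b/m$. The event forces $|z_{r-i}|<u/B^i$ for $0\le i<r$, so
$$G(u)\le\prod_{i=0}^{r-1}2m^{-1-2i}\le(m/2)^{-r^2}.$$

*Output false.* We have $\Pr[|z_r|\ge u']\le e^{1/b}\Pr[|z_r|\ge u]$. Therefore
$$G(u)-G(u')\le(e^{1/b}-1)\Pr[|z_r|\ge u]\le(e^{1/b}-1)(1-G(u)),$$
which gives $1-G(u')\le e^{1/b}(1-G(u))$.

Averaging over $S$ and then changing the first $r$ inputs completes the proof. ∎

### 6.4 Limits of the Model

Theorem 3 fails if tests may contain constants. The algorithm that reports whether $z\in[0,1]^n$ is $(0,(2b)^{-n})$-private, yet has pure cost $n/b$.

It also fails if the program has unlimited coins of its own, since it could run All-Wins with probability $\delta$ and otherwise return nothing. Comparing two noisy copies of one query produces a fair coin, so unrestricted resampling must be excluded too.

## 7 Related Work

**Alignments and couplings.** LightDP [18], ShadowDP [17] and CheckDP [16] check or synthesize injective alignments. Ding et al. [9] give conditions for their validity under continuous noise. Coupling proofs [1, 4] use related shifts. All of these give sufficient conditions for privacy. We derive an alignment from privacy, even approximate privacy, and then use it to strengthen the guarantee. The lower bound in Theorem 1 is a group-privacy argument of the kind used in packing bounds [11].

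**Decision procedures.** Barthe et al. [3] decide privacy for programs with finite inputs and outputs. Chadha, Sistla and Viswanathan [7] handle unbounded streams for automata whose output determines the path. Our programs have real inputs and arbitrary hidden control flow, and we obtain quantitative implications rather than a decision procedure.

**Testing.** Statistical counterexample generators [5, 8] work well on variants of Sparse Vector and Noisy Max, although pure privacy cannot be verified by black-box testing in general [10]. Corollary 5 guarantees a witness of noticeable probability for linear-test algorithms. It does not say how to find the inputs.

**From approximate to pure privacy.** Mixing an approximately private output with a uniformly random one gives pure privacy when $\delta$ is small compared with the inverse of the number of outputs. Lin et al. [14] develop this folklore idea further. Bun and Steinke [6] turn zCDP mechanisms into pure ones with roughly quadratic sample overhead, by constructing a different mechanism. These conversions say nothing about the pure privacy of the original program. Theorems 3 and 4 concern that program itself, and do not assume that it has few outputs.

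## 8 Conclusions and Future Work

For linear-test Laplace algorithms, privacy forces sparse alignments, and sparsity compensates for their lack of injectivity. As a result, an approximate guarantee with sufficiently small $\delta$ is already a pure one. The required $\delta$ is inverse polynomial for fixed $K$, and its exponent $K^2$ is optimal.

Three questions remain open. For comparisons, we do not know whether the factor $\ln n$ in Theorems 3 and 4 is needed. Our proofs do not cover real-valued outputs, such as those of Gap Sparse Vector [17]. Finally, it would be useful to search for the inputs of Corollary 5 symbolically, for instance on the transformed programs that ShadowDP produces.

## References

1. A. Albarghouthi and J. Hsu. Synthesizing coupling proofs of differential privacy. POPL 2018.
2. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. AMS, 1955.
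3. G. Barthe, R. Chadha, V. Jagannath, A. P. Sistla and M. Viswanathan. Deciding differential privacy for programs with finite inputs and outputs. LICS 2020.
4. G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu and P.-Y. Strub. Proving differential privacy via probabilistic couplings. LICS 2016.
5. B. Bichsel, T. Gehr, D. Drachsler-Cohen, P. Tsankov and M. Vechev. DP-Finder: Finding differential privacy violations by sampling and optimization. CCS 2018.
6. M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.
7. R. Chadha, A. P. Sistla and M. Viswanathan. On linear time decidability of differential privacy for programs with unbounded inputs. LICS 2021.
8. Z. Ding, Y. Wang, G. Wang, D. Zhang and D. Kifer. Detecting violations of differential privacy. CCS 2018.
9. Z. Ding, Y. Wang, D. Zhang and D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. PVLDB, 2019.
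10. A. Gilbert and A. McMillan. Property testing for differential privacy. Allerton 2018.
11. M. Hardt and K. Talwar. On the geometry of differential privacy. STOC 2010.
12. F. Koufogiannis, S. Han and G. J. Pappas. Gradual release of sensitive data under differential privacy. Journal of Privacy and Confidentiality, 2016.
13. M. Lyu, D. Su and N. Li. Understanding the sparse vector technique for differential privacy. PVLDB, 2017.
14. Y. Lin, E. Wang, Y.-A. Ma and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. 2025.
15. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
16. Y. Wang, Z. Ding, D. Kifer and D. Zhang. CheckDP: An automated and integrated approach for proving differential privacy or finding precise counterexamples. CCS 2020.
17. Y. Wang, Z. Ding, G. Wang, D. Kifer and D. Zhang. Proving differential privacy with shadow execution. PLDI 2019.
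18. D. Zhang and D. Kifer. LightDP: Towards automating differential privacy proofs. POPL 2017.
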